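\documentclass[reqno]{amsart}
\usepackage[margin=1.35in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bPi}{\mathbf{\Pi}}
\newcommand{\eq}{\mathbf{X}^{\ast}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
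\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{A Short Proof of the Quantum Folk Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the ``folk theorem'' of Lotidis, Mertikopoulos and
Bambos for regularized learning in quantum games. Its two principal claims are
that (\emph{i})~only pure states can be consistently asymptotically stable; and
(\emph{ii})~variationally stable states always are. The first follows from
Liouville's theorem and Fatou's lemma, and it needs no stability hypothesis. The
second follows from one eigengap estimate, which gives stability when evaluated
at the initial state and convergence, at rate $O(1/\sqrt{t})$, when evaluated at
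the equilibrium. This also repairs the original argument, which relies on a
continuity property that the Fenchel coupling does not have on density matrices.
The same calculation shortens the proof of Poincar\'e recurrence in zero-sum
games.
\end{abstract}

\maketitle

\section{Introduction}

In a quantum game, each player prepares a density matrix and is paid according
to a joint measurement. A natural way to learn in such a game is to accumulate
payoff gradients in a score matrix and play a regularized best response to it.
With the von Neumann entropy as regularizer, this is the matrix multiplicative
weights rule, whose continuous-time version was studied in zero-sum games by
Jain, Piliouras and Sim \cite{JPS22}. Lotidis, Mertikopoulos and Bambos
\cite{LMB23} treated general games and regularizers under the name ``follow the
quantum regularized leader'' (FTQL). Their main result \cite[Theorem~2]{LMB23}
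relates the rest points, limits and stable states of FTQL to Nash equilibria, as
the ``folk theorem'' of evolutionary game theory does for finite games
\cite{HS03,MS16,FVLMP20}. The entropic case is revisited in \cite{LMB23b}, and a
discrete-time, payoff-based counterpart appears in \cite{LMBB23}. We know of no
other proof for general regularizers.

The proof in \cite{LMB23} follows the route taken for finite games. To exclude
mixed attractors, it builds an invariant measure on the state space and shows
that stable attractors attract uniformly. To handle a variationally stable state
$\eq$, it uses the Fenchel coupling to $\eq$ as a Lyapunov function, transfers
stability from the interior to the boundary, and extracts a convergent
subsequence of the orbit. This second argument rests on a ``reciprocity''
property \cite[Proposition~A.2]{LMB23}: the coupling should tend to zero whenever
the state tends to $\eq$. However, Pauwels \cite{Pau23} showed that, for
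continuous Legendre regularizers on compact domains, this property holds only on
polytopes. On density matrices it fails for every regularizer under consideration
(Example~\ref{ex:reciprocity}). This leads to the following question:
\begin{center}
\itshape
Is there a direct proof of the quantum folk theorem that does without
reciprocity?
\end{center}

\para{Our contributions}
We give such a proof for all five parts of the theorem, under the original
hypotheses. It is based on three observations:
(\emph{i})~by Fatou's lemma, a volume-preserving flow has no attracting point,
stable or not;
(\emph{ii})~near a variationally stable state, the gap between the two largest
eigenvalues of each score matrix grows linearly in time; and
(\emph{iii})~the coupling to the \emph{initial state} starts at zero and grows at
a small linear rate, so its ratio to this gap, which controls the distance from
the initial state, stays small.
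As a result, we need neither reciprocity and its supporting growth lemma, nor
uniform attraction, nor the transfer of stability to the boundary
(Proposition~A.2 and Lemmas~A.3, D.2 and D.3 of \cite{LMB23}), nor any limit-set
argument. No result of \cite{LMB23} is assumed.

Several ingredients are borrowed. The Fenchel coupling is due to Mertikopoulos
and Sandholm \cite{MS16}. Volume preservation in game dynamics goes back to Eshel
and Akin \cite{EA83}, and it is used for regularized learning in
\cite{MPP18,FVLMP20,JPS22,LMB23}. From \cite{LMB23} we keep the restriction to
faces and the argument that equilibria are stationary. Viewing the current state
as an approximate best response to time-averaged payoffs is an idea of Hofbauer,
Sorin and Viossat \cite{HSV09}. Our eigengap inequality is a regularized form of
the rank-one curvature lemma of Vu et al.\ \cite{VCLR13}, and Huang et al.\
\cite{HLGS17} combined curvature with linearly growing scores to bound the regret
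of ``follow the leader''. What appears to be new is the stability proof obtained
from (\emph{ii}) and (\emph{iii}).

\section{Preliminaries}

\para{Notation}
For Hermitian matrices we write $\ip{\bA}{\mathbf{B}}=\tr[\bA\mathbf{B}]$, and
for profiles of such matrices we sum over the players. In both cases
$\norm{\cdot}$ is the induced norm. Eigenvalues are ordered as
$\lambda_1\geq\lambda_2\geq\dotsb$, an eigenvector for $\lambda_1$ is called
\emph{leading}, and $\gap(\bA)=\lambda_1(\bA)-\lambda_2(\bA)$, with
$\gap(\bA)=\infty$ in dimension one. Scalar functions act on Hermitian matrices
through their eigenvalues, and $\bA^{\circ}$ is the traceless part of $\bA$,
taken player by player for profiles.

\para{Quantum games}
Each player $i=1,\dotsc,N$ chooses a state from the \emph{spectraplex}
$\cX_i=\{\X_i\in\cY_i:\X_i\succeq0,\ \tr\X_i=1\}$, where $\cY_i$ is the space of
$d_i\times d_i$ Hermitian matrices. We put $\cX=\prod_i\cX_i$ and
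$\cY=\prod_i\cY_i$. A profile is \emph{pure} if all its components have rank one,
and it has \emph{full rank} if they are all invertible. The referee's measurement
enters only through the fact that the expected payoffs $u_i$ are multilinear, so
that
\[
u_i(\X)=\ip{\V_i(\X)}{\X_i}
\]
for a polynomial map $\V_i\colon\cX\to\cY_i$ that does not depend on $\X_i$. We
write $\V=(\V_i)_i$ and $M=\max_{\cX}\norm{\V}$, and we let $L$ be a Lipschitz
constant of $\V$.

\para{Nash equilibrium}
A profile $\eq$ is a \emph{Nash equilibrium} if no player gains by deviating
alone. Equivalently,
\begin{equation}
\label{eq:NE}\tag{NE}
\ip{\V(\eq)}{\bP-\eq}\leq0\quad\text{for all }\bP\in\cX.
\end{equation}

\section{Learning dynamics}
\label{sec:dynamics}

\para{Regularized learning}
As in \cite{LMB23}, player $i$ has a regularizer $h_i(\X_i)=\tr\theta_i(\X_i)$,
where $\theta_i$ is continuous on $[0,1]$ and twice differentiable on $(0,1]$,
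with $\theta_i(0)=0$ and $\inf\theta_i''>0$. It is \emph{steep} if
$\theta_i'(x)\to-\infty$ as $x\to0^+$. Set $h=\sum_ih_i$,
$H=\max_{\cX}h-\min_{\cX}h$, and
\[
h^{\ast}(\Y)=\max_{\X\in\cX}\{\ip{\Y}{\X}-h(\X)\},
\qquad
\Q(\Y)=\argmax_{\X\in\cX}\{\ip{\Y}{\X}-h(\X)\}.
\]
The maximization splits over the players, so $\Q_i$ depends only on $\Y_i$. The
dynamics are
\begin{equation}
\label{eq:FTQL}\tag{FTQL}
\dot\Y(t)=\V(\X(t)),\qquad\X(t)=\Q(\Y(t)).
\end{equation}
We need two standard facts, which are proved in Appendix~\ref{app:mirror}.

\begin{lemma}
\label{lem:mirror}
\textup{(a)} The map $\Q$ is single-valued and Lipschitz, and
$\Q=\nabla h^{\ast}$.
\textup{(b)} For steep regularizers, $\X\in\cX$ equals $\Q(\Y)$ if and only if
$\X$ has full rank and $\Y^{\circ}=\theta'(\X)^{\circ}$, where
$\theta'(\X)=(\theta_i'(\X_i))_i$.
\end{lemma}

In particular, \eqref{eq:FTQL} has a unique solution for every $\Y(0)$, defined
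for all $t\in\R$.

\para{The flow on the spectraplex}
Suppose that the regularizers are steep. By Lemma~\ref{lem:mirror}(b),
\eqref{eq:FTQL} induces a flow on full-rank states: $\chi_t(\X)=\Q(\Y(t))$ with
$\Y(0)=\theta'(\X)$. For a general $\X\in\cX$, the orbit $\chi_t(\X)$ is given by
the same formula in the game \emph{restricted to $\X$}. In that game, player $i$
is confined to states supported on $\im\X_i$ and $\V_i$ is compressed to this
subspace, so $\X$ has full rank. Restriction does not increase $M$ or $H$.

This is the flow of the quantum state dynamics (QD) of \cite{LMB23}, where
boundary states are treated in the same way. There is in fact no choice in the
matter, since $\chi$ is the unique continuous extension of the full-rank flow to
$\cX$. We check this in Appendix~\ref{app:boundary}, although our proofs do not
use it.

\para{The Fenchel coupling and the eigengap}
The \emph{Fenchel coupling} of $\bP\in\cX$ and $\Y\in\cY$ is
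$F(\bP,\Y)=h(\bP)+h^{\ast}(\Y)-\ip{\Y}{\bP}$. It vanishes when $\bP=\Q(\Y)$, and
Lemma~\ref{lem:mirror}(a) with the chain rule gives
\begin{equation}
\label{eq:dF}
\frac{d}{dt}F(\bP,\Y(t))=\ip{\V(\X(t))}{\X(t)-\bP}
\end{equation}
along \eqref{eq:FTQL}. Our main tool, also proved in Appendix~\ref{app:mirror},
says that $\Q(\Y)$ is close to $\bP$ as soon as $F(\bP,\Y)+H$ is small
\emph{relative to the eigengap} of $\Y$.

\begin{lemma}
\label{lem:gap}
Let $g\geq0$ and suppose that $\gap(\Y_i)\geq g$ for all $i$. Let
$\bPi=(q_iq_i^{\dag})_i$, where $q_i$ is a leading unit eigenvector of $\Y_i$.
Then, for all $\bP\in\cX$,
\begin{gather}
\label{eq:curv}
\tfrac{g}{2}\norm{\bPi-\bP}^2\leq\ip{\Y}{\bPi-\bP}\leq F(\bP,\Y)+H,\\
\label{eq:gap}
g\norm{\Q(\Y)-\bP}^2\leq4F(\bP,\Y)+8H.
\end{gather}
\end{lemma}

The coupling itself can be very large in this situation.

\begin{example}[Failure of reciprocity]
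\label{ex:reciprocity}
Take a single qubit with any regularizer. Let $\bP=\operatorname{diag}(1,0)$,
$q_n=(\cos\frac1n,\sin\frac1n)^{\top}$ and $\Y_n=n^3q_nq_n^{\dag}$. Applying
\eqref{eq:curv} to $\Q(\Y_n)$ gives $\norm{q_nq_n^{\dag}-\Q(\Y_n)}^2\leq2H/n^3$,
so $\Q(\Y_n)\to\bP$. Applying it to $\bP$ gives
$F(\bP,\Y_n)\geq n^3\sin^2\frac1n-H\to\infty$. Thus the coupling to $\bP$ is
unbounded over every neighborhood of $\bP$, contrary to
\cite[Proposition~A.2]{LMB23}, and its decrease along orbits does not by itself
imply that $\bP$ is stable.
\end{example}

\section{Stability and the folk theorem}
\label{sec:folk}

\para{Notions of stability}
We use the terminology of \cite{LMB23}. A state $\X$ is \emph{consistent} with
$\eq$ if $\im\eq_i\subseteq\im\X_i$ for all $i$, that is, if $\eq$ is a state of
the game restricted to $\X$. The state $\eq$ is:
\begin{enumerate}
\item a \emph{rest point} if $\chi_t(\eq)=\eq$ for all $t$;
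\item \emph{stable} if, for every $\varepsilon>0$, all orbits that start close
enough to $\eq$ in $\cX$ stay within distance $\varepsilon$ of it for all
$t\geq0$;
\item \emph{consistently attracting} if $\chi_t(\X)\to\eq$ as $t\to\infty$ for
all consistent $\X$ near $\eq$;
\item \emph{consistently asymptotically stable} if both (2) and (3) hold.
\end{enumerate}
Finally, $\eq$ is \emph{variationally stable} if
\begin{equation}
\label{eq:VS}\tag{VS}
\ip{\V(\X)}{\X-\eq}<0\quad\text{for all $\X\neq\eq$ in a neighborhood of $\eq$
in $\cX$.}
\end{equation}

\para{The folk theorem}
The following is \cite[Theorem~2]{LMB23}, with a weaker hypothesis in Part~4 and
an added rate in Part~5.

\begin{theorem}
\label{thm:folk}
Consider a quantum game with steep regularizers, and let $\eq\in\cX$.
\begin{enumerate}
\item If $\eq$ is a Nash equilibrium, then it is a rest point.
\item If some trajectory $\X(t)=\Q(\Y(t))$ of \eqref{eq:FTQL} converges to $\eq$,
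then $\eq$ is a Nash equilibrium.
\item If $\eq$ is stable, then it is a Nash equilibrium.
\item If $\eq$ is consistently asymptotically stable, or merely consistently
attracting, then it is pure.
\item If $\eq$ is variationally stable, then it is consistently asymptotically
stable. Moreover, $\norm{\chi_t(\X)-\eq}=O(1/\sqrt{t})$ for each consistent $\X$
near $\eq$.
\end{enumerate}
\end{theorem}

\para{Proof sketch}
The complete proof is in Appendix~\ref{app:folk}. Parts 1--3 are read off from
the definition of $\Q$ as a maximizer. For Part~4, note that
$\Q(\Y)=\Q(\Y^{\circ})$, so the traceless scores $\Z=\Y^{\circ}$ obey
$\dot\Z=\V(\Q(\Z))^{\circ}$. Write $\zeta$ for the flow of this equation on
$\cZ=\{\Y^{\circ}:\Y\in\cY\}$. Liouville's theorem gives the following known fact
\cite{LMB23}, which we reprove in the appendix.

\begin{proposition}
\label{prop:volume}
For any regularizers, steep or not, $\zeta$ preserves Lebesgue measure on $\cZ$.
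\end{proposition}

Hence the orbits issued from a ball cannot all end up in a smaller ball, and this
rules out mixed attractors. For Part~5, consider an orbit that starts within
$\delta$ of $\eq$. While it stays near $\eq$, its eigengaps are at least
$g(\delta)+ct$, where $c>0$ and $g(\delta)\to\infty$ as $\delta\to0$. Combining
\eqref{eq:dF}, \eqref{eq:gap} and \eqref{eq:VS} then yields
\begin{equation}
\label{eq:master}
\norm{\X(t)-\bP}^2\leq
\frac{4F(\bP,\Y(0))+4Mt\norm{\bP-\eq}+8H}{g(\delta)+ct}.
\end{equation}
The choice $\bP=\X(0)$ removes the first term of the numerator and proves
stability. The choice $\bP=\eq$ removes the second and proves convergence.

\section{Recurrence in zero-sum games}

The other long-run result of \cite{LMB23} is the recurrence theorem below, which
extends \cite{MPP18,JPS22}. Its main step is to show that the traceless scores
stay bounded, and this is done in \cite[Lemma~E.1]{LMB23} by a subsequence
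analysis of their spectra. Inequality \eqref{eq:curv} gives the bound in one
line; the details are in Appendix~\ref{app:recurrence}.

\begin{theorem}[{\cite[Theorem~3]{LMB23}}]
\label{thm:recurrence}
Consider a two-player game with $u_1=-u_2$ that has a full-rank Nash equilibrium,
and any regularizers. For almost every initial condition of \eqref{eq:FTQL},
there are times $t_n\uparrow\infty$ with $\X(t_n)\to\X(0)$.
\end{theorem}

\section{Concluding remarks}

The curvature of the spectraplex destroys reciprocity, but it also supplies the
quadratic bound \eqref{eq:curv} that takes its place. The proof of Part~5 uses
only an energy inequality and the linear growth of the eigengap. Both have
natural discrete-time analogues, so it would be interesting to know whether the
same approach works for payoff-based schemes such as those of \cite{LMBB23}.

\appendix
\numberwithin{equation}{section}

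\section{Regularized best responses and the eigengap}
\label{app:mirror}

\begin{proof}[Proof of Lemma~\ref{lem:mirror}]
It suffices to treat one player. For convex $f\colon[0,1]\to\R$, Jensen's
inequality gives $f(e^{\dag}\X e)\leq e^{\dag}f(\X)e$ for every unit vector $e$,
with equality for eigenvectors. This yields Peierls' formula
\begin{equation}
\label{eq:Peierls}
\tr f(\X)=\max\Big\{\sum\nolimits_{\alpha}f(e_{\alpha}^{\dag}\X e_{\alpha}):
(e_{\alpha})\text{ an orthonormal basis}\Big\},
\end{equation}
so $\tr f(\X)$ is convex in $\X$. Taking $f(x)=\theta(x)-Kx^2/2$ with
$K=\inf\theta''$ shows that $h$ is $K$-strongly convex. The conjugate of a
proper, lower semicontinuous, $K$-strongly convex function is differentiable, and
its gradient is $(1/K)$-Lipschitz and equals the maximizer in its definition
\cite[11.3 and 12.60]{RW98}. This is (a).

For (b), work in any orthonormal eigenbasis of $\Y$, with eigenvalues
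$y_{\alpha}$. Deleting the off-diagonal entries of a state $\X$ preserves
$\ip{\Y}{\X}$ and, by \eqref{eq:Peierls}, does not increase $h$. So $\Q(\Y)$ is
diagonal, and its diagonal maximizes the concave function
$\sum_{\alpha}[y_{\alpha}x_{\alpha}-\theta(x_{\alpha})]$ on the simplex.
Steepness excludes $x_{\alpha}=0$, and a positive probability vector is optimal
exactly when $y_{\alpha}-\theta'(x_{\alpha})$ does not depend on $\alpha$. This
proves ``only if''. It also proves ``if'', because
$\Y^{\circ}=\theta'(\X)^{\circ}$ makes every eigenbasis of $\X$ an eigenbasis
of~$\Y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Since $\Y_i\preceq\lambda_1(\Y_i)\I-g(\I-\bPi_i)$ and
$\norm{\bP_i}\leq1=\norm{\bPi_i}$, we have
\[
\ip{\Y_i}{\bPi_i-\bP_i}\geq g\,(1-\ip{\bPi_i}{\bP_i})
\geq\tfrac g2\norm{\bPi_i-\bP_i}^2.
\]
Summing over $i$ gives the first inequality in \eqref{eq:curv}. The second
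follows from $h^{\ast}(\Y)\geq\ip{\Y}{\bPi}-h(\bPi)$. For \eqref{eq:gap}, apply
\eqref{eq:curv} to both $\bP$ and $\Q(\Y)$, and use $F(\Q(\Y),\Y)=0$:
\[
g\norm{\Q(\Y)-\bP}^2\leq2g\norm{\bPi-\bP}^2+2g\norm{\bPi-\Q(\Y)}^2
\leq4(F(\bP,\Y)+H)+4H.\qedhere
\]
\end{proof}

\section{Proof of the folk theorem}
\label{app:folk}

We first verify volume preservation and then take the parts of
Theorem~\ref{thm:folk} in order. Throughout,
$\cB_r=\{\X\in\cX:\norm{\X-\eq}\leq r\}$.

\begin{proof}[Proof of Proposition~\ref{prop:volume}]
The field $\V(\Q(\Z))^{\circ}$ is bounded and Lipschitz, and its $i$-th block
does not depend on $\Z_i$. Its mollifications inherit these properties, so they
are divergence-free, and their flows $\zeta^k$ preserve volume by Liouville's
theorem \cite[\S16]{Arn89}. The mollified fields converge uniformly, so
$\zeta^k_t\to\zeta_t$ pointwise by Gr\"onwall's inequality. For open $\cW$,
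Fatou's lemma then gives
$\vol(\zeta_{-t}\cW)\leq\liminf_k\vol(\zeta^k_{-t}\cW)=\vol(\cW)$. Replacing
$(t,\cW)$ by $(-t,\zeta_{-t}\cW)$ gives the reverse inequality.
\end{proof}

\begin{proof}[Proof of Part 1]
Work in the game restricted to $\eq$. The state $\eq$ maximizes
$\ip{\theta'(\eq)}{\cdot}-h$ by Lemma~\ref{lem:mirror}(b), and it maximizes
$\ip{\V(\eq)}{\cdot}$ by \eqref{eq:NE}. Hence $\Y(t)=\theta'(\eq)+t\V(\eq)$
satisfies $\Q(\Y(t))=\eq$ for $t\geq0$. It therefore solves \eqref{eq:FTQL}, and
the orbit of $\eq$ is constant.
\end{proof}

\begin{proof}[Proof of Parts 2 and 3]
For every $\varepsilon>0$, some trajectory $\X(t)=\Q(\Y(t))$ stays in
$\cB_{\varepsilon}$ for all $t\geq0$. In Part~2 we shift time, and in Part~3 we
start from a full-rank state close to $\eq$. Since
$\Y(t)=\Y(0)+\int_0^t\V(\X(s))\,ds$, for large $t$ we have
\[
\norm{\Y(t)/t-\V(\eq)}\leq(L+1)\varepsilon
\qquad\text{and}\qquad
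\ip{\Y(t)/t}{\bP-\X(t)}\leq H/t\leq\varepsilon
\]
for all $\bP\in\cX$, the latter by the definition of $\Q$. Letting
$\varepsilon\to0$ gives \eqref{eq:NE}.
\end{proof}

\begin{proof}[Proof of Part 4]
Suppose that $\eq$ is consistently attracting but not pure. Work in the game
restricted to $\eq$, where $\cZ$ has dimension $\sum_i((\rank\eq_i)^2-1)>0$. By
Lemma~\ref{lem:mirror}, $\Q$ is a homeomorphism from $\cZ$ onto the full-rank
states of this game, with inverse $\X\mapsto\theta'(\X)^{\circ}$, and
$\Q\circ\zeta_t=\chi_t\circ\Q$. All these states are consistent with $\eq$. So
there is an open ball $\cW$ centered at $\theta'(\eq)^{\circ}$ such that every
$\zeta$-orbit starting in $\cW$ converges to its center. Let $\cW'$ be the
concentric open ball of half the radius. Each point of $\cW$ lies in
$\zeta_{-n}\cW'$ for all large $n$, so Fatou's lemma and
Proposition~\ref{prop:volume} give the contradiction
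\[
\vol(\cW)\leq\liminf_{n\to\infty}\vol(\zeta_{-n}\cW')=\vol(\cW')<\vol(\cW).
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Part 5]
We establish \eqref{eq:master} and then apply it twice.

\para{Step 1: The payoffs have a gap}
Applied to unilateral deviations, \eqref{eq:VS} says that $\eq_i$ is a strict
local maximizer of the linear function $\ip{\V_i(\eq)}{\cdot}$ on $\cX_i$, and
hence its unique maximizer. So the largest eigenvalue of $\V_i(\eq)$ is simple,
and $\eq_i$ is the projector onto its eigenspace. Consequently, there are $c>0$
and $r\in(0,1/2)$ such that
\begin{equation}
\label{eq:paygap}
p^{\dag}\V_i(\X)p-v^{\dag}\V_i(\X)v\geq c
\end{equation}
for all $i$, all $\X,\X'\in\cB_r$, and all orthonormal $p,v$ with $p$ a leading
eigenvector of $\X_i'$. Indeed, a limit of counterexamples with $c,r\to0$ would
give two orthogonal leading eigenvectors of some $\V_i(\eq)$. Shrink $r$ so that
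\eqref{eq:VS} applies on $\cB_r$.

\para{Step 2: The scores accumulate this gap}
Let $0<\delta<r$, let $\X(0)\in\cB_{\delta}$ have any rank, and work in the game
restricted to $\X(0)$, with $\Y(0)=\theta'(\X(0))$. Put
\[
g(\delta)=\min_i\,[\theta_i'(1-\delta)-\theta_i'(\delta)]>0.
\]
By steepness, $g(\delta)\to\infty$ as $\delta\to0$. Suppose that the orbit stays
in $\cB_r$ during $[0,t]$. We claim that
\begin{equation}
\label{eq:scoregap}
\gap(\Y_i(t))\geq g(\delta)+ct\quad\text{for all $i$.}
\end{equation}
This is trivial if $\X_i(0)$ has rank one. Otherwise,
$\lambda_1(\X_i(0))\geq\ip{\eq_i}{\X_i(0)}\geq1-\delta$ and hence
$\lambda_2(\X_i(0))\leq\delta$, so $\gap(\Y_i(0))\geq g(\delta)$. Let $p$ be a
leading unit eigenvector of $\X_i(0)$, and thus of $\Y_i(0)$. For every unit
vector $v\perp p$ in $\im\X_i(0)$, integrating \eqref{eq:paygap} along the orbit
gives
\[
p^{\dag}\Y_i(t)p-v^{\dag}\Y_i(t)v\geq g(\delta)+ct.
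\]
By the Courant--Fischer theorem, $\lambda_1(\Y_i(t))\geq p^{\dag}\Y_i(t)p$ and
$\lambda_2(\Y_i(t))\leq\max_vv^{\dag}\Y_i(t)v$, with $v$ as above. This proves
\eqref{eq:scoregap}.

\para{Step 3: Two choices of base point}
Let $\bP$ be any state of the restricted game. On $[0,t]$, \eqref{eq:dF} and
\eqref{eq:VS} give
\[
\frac{d}{ds}F(\bP,\Y(s))
=\ip{\V(\X(s))}{\X(s)-\eq}+\ip{\V(\X(s))}{\eq-\bP}
\leq M\norm{\bP-\eq}.
\]
Thus $F(\bP,\Y(t))\leq F(\bP,\Y(0))+Mt\norm{\bP-\eq}$. Inserting this and
\eqref{eq:scoregap} into \eqref{eq:gap} proves \eqref{eq:master} for as long as
the orbit stays in $\cB_r$.

First take $\bP=\X(0)$. Then $F(\bP,\Y(0))=0$, so \eqref{eq:master} gives
\[
\norm{\X(t)-\eq}\leq\rho(\delta):=\delta+\sqrt{4M\delta/c+8H/g(\delta)},
\]
and $\rho(\delta)\to0$ as $\delta\to0$. Once $\rho(\delta)<r$, there can be no
first time at which $\norm{\X(t)-\eq}=r$. Every orbit from $\cB_{\delta}$
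therefore stays in $\cB_{\rho(\delta)}$ for all $t\geq0$, so $\eq$ is stable.

Now fix such a $\delta$ and let $\X(0)\in\cB_{\delta}$ be consistent with $\eq$.
Then $\bP=\eq$ is a state of the restricted game, and \eqref{eq:master} gives
\[
\norm{\X(t)-\eq}^2\leq\frac{4F(\eq,\Y(0))+8H}{g(\delta)+ct}=O(1/t).\qedhere
\]
\end{proof}

\section{Poincar\'e recurrence}
\label{app:recurrence}

\begin{proof}[Proof of Theorem~\ref{thm:recurrence}]
Let $\eq$ be a full-rank equilibrium, with $\eq_i\succeq\mu\I$ for some $\mu>0$.
The linear function $u_i(\,\cdot\,;\eq_{-i})$ is maximized in the relative
interior of $\cX_i$, so it is constant. Using $u_1=-u_2$, we get
\[
\ip{\V(\X)}{\X-\eq}=u_2(\eq_1,\X_2)+u_1(\X_1,\eq_2)=u_2(\eq)+u_1(\eq)=0.
\]
By \eqref{eq:dF}, which also holds for $\Z=\Y^{\circ}$ because
$F(\bP,\Y)=F(\bP,\Y^{\circ})$, the flow $\zeta$ conserves $F(\eq,\cdot)$. For
$\Z\in\cZ$, \eqref{eq:curv} gives
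\[
F(\eq,\Z)+H\geq\sum\nolimits_i\ip{\lambda_1(\Z_i)\I-\Z_i}{\eq_i}
\geq\mu\sum\nolimits_id_i\lambda_1(\Z_i).
\]
A traceless $\Z_i$ has all its eigenvalues in
$[-(d_i-1)\lambda_1(\Z_i),\lambda_1(\Z_i)]$. So the sublevel sets of
$F(\eq,\cdot)$ are compact, invariant, and exhaust $\cZ$. Poincar\'e's theorem
states that almost every point is recurrent for a homeomorphism of a compact
metric space that preserves a finite Borel measure. By
Proposition~\ref{prop:volume} it applies to $\zeta_1$ on each sublevel set, and
the continuity of $\Q$ gives the claim for almost every $\Y(0)$. The claim also
holds for almost every $\X(0)$, since the Lipschitz map $\Q\colon\cZ\to\cX$ sends
null sets to null sets, the two spaces having the same dimension.
\end{proof}

\section{Continuity of the flow at the boundary}
\label{app:boundary}

This appendix is not used above. It confirms that the flow $\chi$ of
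Section~\ref{sec:dynamics} is continuous on $\R\times\cX$. Since full-rank states
are dense, $\chi$ is then the only continuous flow on $\cX$ that extends
\eqref{eq:FTQL}.

Extend $\theta'(\X)$ by zero on $\ker\X$, and let $\bR(\X,\bS)$ maximize
$\ip{\theta'(\X)+\bS}{\cdot}-h$ over the states of the game restricted to $\X$.
Then $\chi_t(\X)=\bR(\X,\bS(t))$, where $\dot\bS=\V(\bR(\X,\bS))$ and $\bS(0)=0$.
By the proof of Lemma~\ref{lem:mirror}(a), $\bR$ is Lipschitz in $\bS$ uniformly
in $\X$. By continuous dependence of solutions on parameters, it suffices to show
that $\bR$ is jointly continuous, and we may do so for one player.

Let $(\X_n,\bS_n)\to(\X,\bS)$ and $\bR_n=\bR(\X_n,\bS_n)$. For large $n$, let
$\bPi_n$ be the spectral projector of $\X_n$ for its $\rank\X$ largest
eigenvalues. Then $\bPi_n$ tends to the projector onto $\im\X$, and
$\bA_n:=\theta'(\X_n)\bPi_n\to\theta'(\X)$. The other eigenvalues of $\X_n$ tend
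to zero, so steepness gives $\theta'(\X_n)\preceq\bA_n-m_n(\I-\bPi_n)$ on
$\im\X_n$, with $m_n\to\infty$. Given a state $\bP$ supported on $\im\X$, compare
$\bR_n$ with $\bP_n=\bPi_n\bP\bPi_n/\tr[\bPi_n\bP]\to\bP$:
\[
\ip{\bA_n+\bS_n}{\bP_n}-h(\bP_n)
\leq\ip{\bA_n+\bS_n}{\bR_n}-h(\bR_n)-m_n\ip{\I-\bPi_n}{\bR_n}.
\]
All terms but the last are bounded, so $\ip{\I-\bPi_n}{\bR_n}\to0$ and every
limit point of $\bR_n$ is supported on $\im\X$. Dropping the last term and
passing to the limit shows that each limit point does at least as well as $\bP$.
It therefore equals $\bR(\X,\bS)$.\qed

\end{document}
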